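\documentclass[11pt]{elsarticle}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\journal{arXiv}

\begin{document}
\begin{frontmatter}

\title{The cost of dynamic orthogonality in recursive tensor expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dektor and Venturi proposed two propagators for recursive bi-orthogonal expansions of multivariate functions, one dynamically orthogonal (DO-TT) and one bi-orthogonal (BO-TT). The two are equivalent on a single level of the tree. We determine how far apart they can be on the whole tree. For constant advection on the $d$-dimensional torus, we construct trigonometric polynomials of degree at most $n$ in each variable which BO-TT transports exactly with at most $n$ terms. With modes of degree at most $n$, DO-TT needs $c_dn^{d-1}$ terms to reach an $L^2$ accuracy that depends only on $d$, for every choice of ranks and initial modes. This is the order of the uncompressed expansion. At accuracy $n^{-2}$ and for $d\le n$, the worst-case number of terms is $n^{\Theta(\min\{d,\log n\})}$. The upper bound uses Tikhonov regularization and initial modes chosen with knowledge of the solution. For modes of unrestricted degree, the lower bound persists if the derivative of the error along the flow is also controlled, and it fails for errors in $H^s$, $s<1/2$. The results concern expansions in which each branch has its own modes, not the standard tensor train format.
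\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Many numerical methods for high-dimensional partial differential equations (PDEs) expand the solution in modes that move with it. Such expansions are redundant, and a side condition is needed to determine the motion of the modes. Two common choices are the dynamic orthogonality (DO) condition \cite{KL,SL} and the bi-orthogonality (BO) condition \cite{CHZ}. For two groups of variables they give the same approximation, as long as the singular values are positive and distinct \cite{CSK}. Similarly, in the tensor train and hierarchical Tucker formats the DO condition only selects a parametrization of the tangent space, and solutions of constant rank are reproduced exactly \cite{LRSV,LOV}.

Dektor and Venturi \cite{DV} extended both conditions to recursive bi-orthogonal expansions. Here one splits off a variable by a Schmidt decomposition, and then decomposes each of the resulting multivariate modes separately. The static expansion is also known as TTr1SVD \cite{BLW} and as recursive POD \cite{ACPV}. The two propagators of \cite{DV}, called DO-TT and BO-TT, are meant to advance such an expansion at constant rank without any recompression. They are shown to be equivalent at any one level of the tree, with the proviso that the modes below that level must be recomputed \cite[Section 3.4]{DV}. The same authors later proved that the DO equations give the optimal tangent vector in the functional tensor train format, and suggested that a similar theory holds for recursive expansions \cite[Section 2]{DV2}. On the other hand, it is known in quantum dynamics that the side condition affects the accuracy when the ansatz is not invariant under rotations of the modes \cite{HM,WM}. We are not aware of an earlier bound on the number of modes needed to compensate for this effect.

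In this paper, we determine that number for the advection equation
\begin{equation}
\frac{\partial u}{\partial t}=Gu,\qquad G=\sum_{j=1}^d\frac{\partial}{\partial x_j},
\label{adv}
\end{equation}
with periodic boundary conditions. A constant-coefficient equation of this type, with rank-one data, is the fifty-dimensional hyperbolic test in \cite{DV}. The flow of \eqref{adv} preserves all ranks and singular values, and BO-TT is exact for it when the singular values are distinct. Consider initial data of norm one, of degree at most $n$ in each variable, whose decomposition has at most $n$ terms. Let $\mathcal N(d,n,\varepsilon)$ be the number of terms that DO-TT needs in the worst case for $L^2$ accuracy $\varepsilon$ on $[0,1]$. The modes have degree at most $n$, while the ranks, the initial modes and a Tikhonov parameter may be chosen optimally for each solution. We prove that
\begin{align}
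c_d\,n^{d-1}\le \mathcal N(d,n,\varepsilon)&\le(2n+1)^{d-1} && (0<\varepsilon\le\varepsilon_d),\label{main1}\\
\mathcal N(d,n,n^{-2})&=n^{\Theta(\min\{d,\log n\})} && (2\le d\le n,\ n\text{ large}),\label{main2}
\end{align}
where $\varepsilon_d$ is exponentially small in $d$ and independent of $n$. Thus, in fixed dimension, no choice of ranks or initial modes improves on the uncompressed expansion by more than a constant factor. Rank adaptation does not help unless it is performed on the order of $n$ times. When the dimension grows, the overhead is superpolynomial, but at most quasi-polynomial. For every $d\ge4$ and $r>1$ we also construct one initial condition for which the $H^1$ error of BO-TT with $N$ terms is $O(N^{-r})$, while that of DO-TT is at least $cN^{-2r/(d-1)}$, for every ordering of the variables.

The lower bounds do not come from static approximation theory, since the solution has a short expansion at each time. They come from the fact that the DO condition forbids the modes at a node to rotate within their own span. The rotation must then be absorbed by the branches, each of which becomes a mixture of many terms. We construct solutions for which this happens again at every level, however many auxiliary modes are added and however fast these move.

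Section \ref{sec:prop} recalls the two propagators and gives a two-term example. The lower bounds are proved in Section \ref{sec:lower}. In Section \ref{sec:upper} we prove an upper bound for spatially discretized nonlinear equations and deduce \eqref{main1}--\eqref{main2}. Section \ref{sec:summary} contains a summary and some open questions.

\section{Propagators for recursive bi-orthogonal expansions}
\label{sec:prop}

All functions are real, and $\T=\R/2\pi\mathbb Z$ carries the normalized measure. We write $V_n$ for the trigonometric polynomials of degree at most $n$, and $[q]=\{1,\dots,q\}$. The symbol $\|\cdot\|$ denotes the $L^2$, Euclidean or Hilbert--Schmidt norm, and $\langle\cdot,\cdot\rangle$ integrates over the variables shared by its arguments.

A \emph{tree} is a finite set of multi-indices $\alpha$, called nodes, of length $0\le|\alpha|\le d-1$. It is generated from the root $\emptyset$ by giving each node with $|\alpha|<d-1$ the children $\alpha1,\dots,\alpha r_\alpha$, where $r_\alpha\ge1$. Nodes of length $d-1$ are \emph{leaves}. A \emph{tree expansion} assigns orthonormal functions $\psi_{\alpha i}(x_{|\alpha|+1})$, $i\in[r_\alpha]$, to the children of each node, and an arbitrary function $\Psi_\alpha(x_d)$ to each leaf. These are its \emph{modes}. For the other nodes we set
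\begin{equation}
\Psi_\alpha=\sum_{i=1}^{r_\alpha}\psi_{\alpha i}\otimes\Psi_{\alpha i}=U_\alpha S_\alpha,
\label{node}
\end{equation}
where $U_\alpha$ has columns $\psi_{\alpha i}$ and $S_\alpha$ has rows $\Psi_{\alpha i}$. The expansion represents
\[
v=\Psi_\emptyset=\sum_{|\alpha|=d-1}\psi_{\le\alpha}\otimes\Psi_\alpha,
\qquad
\psi_{\le i_1\cdots i_j}=\psi_{i_1}\otimes\psi_{i_1i_2}\otimes\cdots\otimes\psi_{i_1\cdots i_j}.
\]
Its \emph{number of terms} is the number of leaves. It is a \emph{recursive bi-orthogonal decomposition} if the rows of every $S_\alpha$ are nonzero and orthogonal. Their norms are then the singular values of the node. We call the decomposition \emph{simple} if these are distinct at each node.

\subsection{DO-TT and BO-TT propagators}

A \emph{DO expansion} on a compact time interval is an expansion with a fixed tree, whose modes are absolutely continuous in time with values in $L^2(\T)$, and which satisfies $U_\alpha^T\dot U_\alpha=0$ at every non-leaf node. Identities involving time derivatives are understood almost everywhere. For an equation $\dot u=G(u)$, define
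\[
F_\emptyset=G(v),\qquad F_{\alpha i}=\langle F_\alpha,\psi_{\alpha i}\rangle .
\]
A \emph{DO-TT solution} with parameter $\kappa\ge0$ is a DO expansion such that $G(v)\in L^2$ and
\begin{equation}
\begin{aligned}
\dot U_\alpha\,(S_\alpha S_\alpha^T+\kappa\,\Id)&=(\Id-U_\alpha U_\alpha^T)F_\alpha S_\alpha^T && (|\alpha|<d-1),\\
\dot\Psi_\alpha&=F_\alpha && (|\alpha|=d-1).
\end{aligned}
\label{dott}
\end{equation}
For $\kappa=0$ these are the equations of \cite[Sections 3.1 and 4]{DV} for the univariate modes. The case $\kappa>0$ is their Tikhonov regularization. We do not assume that $S_\alpha S_\alpha^T$ is invertible.

The BO-TT propagator applies the equations of \cite{CHZ} at each node, and passes to each child the velocity that these prescribe for it. In our normalization, with the index $\alpha$ omitted and $SS^T=\mathrm{diag}(\sigma_i^2)$, they read
\begin{equation}
\dot U=U\Omega+(\Id-UU^T)FS^T(SS^T)^{-1},\qquad (F_{\alpha i})_i=U^TF-\Omega S .
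\label{bott}
\end{equation}
Here $\Omega_{ii}=0$ and $\Omega_{ik}=(X_{ik}+X_{ki})/(\sigma_k^2-\sigma_i^2)$, with $X=U^TFS^T$. Every differentiable simple decomposition satisfies \eqref{bott} with $F_\alpha=\dot\Psi_\alpha$ and $\Omega=U^T\dot U$, as one sees by differentiating \eqref{node} and $SS^T$. The solution of \eqref{adv} is $u_0(x_1+t,\dots,x_d+t)$, and translations preserve inner products. Therefore BO-TT is exact for \eqref{adv} whenever $u_0$ is a trigonometric polynomial with a simple decomposition.

\subsection{Basic estimates}

For a function $w$ on a time interval $J$ with values in a Hilbert space, put
\[
\nn{w}_J^2=\frac1{|J|}\int_J\|w\|^2\,dt+|J|\int_J\|\dot w\|^2\,dt .
\]
This norm is invariant under rescaling of time. For scalar $\rho$ and intervals $J'\subset J$, the Cauchy--Schwarz inequality and the product rule give
\begin{equation}
\sup_J\|w\|^2\le2\nn{w}_J^2,\qquad
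\nn{\rho w}_J^2\le8\nn{\rho}_J^2\nn{w}_J^2,\qquad
\nn{w}_{J'}^2\le\frac{|J|}{|J'|}\nn{w}_J^2 .
\label{norms}
\end{equation}

\begin{lemma}
\label{lem:bessel}
Let $\psi_1(t),\dots,\psi_r(t)$ be orthonormal with $\langle\dot\psi_i,\psi_k\rangle=0$ for all $i,k$. Let $w=\sum_i\psi_i\otimes w_i$, all factors being absolutely continuous. Then
\[
w_i=\langle w,\psi_i\rangle,\qquad \dot w_i=\langle\dot w,\psi_i\rangle,\qquad \sum_i\nn{w_i}_J^2\le\nn{w}_J^2 .
\]
\end{lemma}
\begin{proof}
Contract $w$ and $\dot w=\sum_k(\dot\psi_k\otimes w_k+\psi_k\otimes\dot w_k)$ with $\psi_i$, and apply Bessel's inequality.
\end{proof}

The lemma requires no bound on $\dot\psi_i$. This matters because modes of small amplitude can move arbitrarily fast.

\begin{lemma}
\label{lem:basic}
\begin{itemize}
\item[(i)] A DO-TT solution satisfies $\|\dot v\|\le\|G(v)\|$.
\item[(ii)] A DO-TT solution satisfies $\langle\dot v-G(v),\psi_{\le\alpha}\rangle=0$ for every leaf $\alpha$.
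\item[(iii)] A DO expansion with $\dot v=G(v)$ is a DO-TT solution with $\kappa=0$.
\end{itemize}
\end{lemma}
\begin{proof}
We prove $\|\dot\Psi_\alpha\|\le\|F_\alpha\|$ by induction from the leaves. Equation \eqref{dott} gives
\[
\dot US=(\Id-UU^T)F\,S^T(SS^T+\kappa\,\Id)^+S,
\]
where $+$ denotes the pseudo-inverse. The operator to the right of $F$ is a contraction. Hence
\[
\|\dot\Psi_\alpha\|^2=\|\dot US\|^2+\|\dot S\|^2\le\|(\Id-UU^T)F\|^2+\|U^TF\|^2=\|F\|^2,
\]
which proves (i). By Lemma \ref{lem:bessel}, $\dot\Psi_\alpha=\langle\dot v,\psi_{\le\alpha}\rangle$ at every node of a DO expansion, and this gives (ii). If $\dot v=G(v)$, it also gives $F_\alpha=\dot\Psi_\alpha=\dot US+U\dot S$. Substitution in \eqref{dott} proves (iii).
\end{proof}

Part (i) lets us pass from accuracy of the solution to accuracy of its velocity.

\begin{lemma}
\label{lem:velocity}
Let $u$ solve \eqref{adv} with $\|\dot u\|\le L$ and $\|\ddot u\|\le L^2$. Let $v$ be a DO-TT solution of \eqref{adv} on $I$, and suppose that $e=v-u$ satisfies $\|e\|\le\varepsilon\le1$ and $\|Ge\|\le L\varepsilon$ on $I$. Then $\nn{e}_I^2\le5\varepsilon(1+L|I|)^2$.
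\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}(i), $\|\dot v\|\le\|\dot u\|+L\varepsilon$. Thus
\[
\|\dot e\|^2=\|\dot v\|^2-\|\dot u\|^2-2\langle\dot e,\dot u\rangle\le3L^2\varepsilon-2\langle\dot e,\dot u\rangle .
\]
Integration by parts gives $|\int_I\langle\dot e,\dot u\rangle dt|\le2L\varepsilon+L^2|I|\varepsilon$. Hence $\nn{e}_I^2\le\varepsilon(1+4L|I|+5L^2|I|^2)$.
\end{proof}

\subsection{An example: advection of a two-term function}
\label{sec:example}

Let $d\ge3$, and consider
\[
u_0=2\prod_{j=1}^d\cos x_j+\prod_{j=1}^d\sin x_j,\qquad v(x,t)=u_0(x_1,x_2+t,\dots,x_d+t).
\]
After normalization of the modes, $v$ is a two-term DO expansion. By Lemma \ref{lem:basic}(iii) it satisfies \eqref{dott} with $\kappa=0$ and forcing $(G-\partial_{x_1})v$. The remaining forcing $\partial_{x_1}v$ contributes nothing to \eqref{dott}. At the root it is annihilated by $\Id-UU^T$. At each child it is a multiple of the function of the other child, and these two functions are orthogonal in each of at least two variables. So $v$ is a DO-TT solution of \eqref{adv} with exact initial data, and yet $v=-u$ at $t=\pi$.

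In particular, DO-TT is not the tangent space projection for expansions with a given tree. This example leaves open whether a moderate number of additional modes repairs the defect. We show next that in general it does not.

\section{Lower bounds for dynamically orthogonal expansions}
\label{sec:lower}

\subsection{Construction of the solution}
\label{sec:construction}

The construction has two ingredients. The first is a basis in which no function stays sparse under translation. It is a form of Kashin's splitting \cite{Kashin}, and we obtain it by the usual net argument \cite{Vershynin}. For even $q\ge2$, let $W$ be the $q$-dimensional space of trigonometric polynomials with frequencies in $(5q,11q/2]$, and put
\[
\ell=\frac{\pi}{5q}.
\]
Differentiation is skew-symmetric on $W$, with operator norm at most $4/\ell$.

\begin{lemma}
\label{lem:spread}
There are absolute constants $\delta\in(0,1/6)$ and $\Lambda\in\{2,3,\dots\}$ such that, for every even $q$, the space $W$ has an orthonormal basis $\phi_1,\dots,\phi_q$ with the following property. Let $\psi\in L^2(\T)$ and $g_s(t)=\langle\psi,\phi_s(\cdot+t)\rangle$, and suppose that the constant $z^2=\sum_sg_s(t)^2$ is positive. Then every interval $J$ of length $\ell$ contains an interval $J'$ of length $\ell/\Lambda$ on which at least $2\delta q$ of the functions $g_s$ have no zero and satisfy
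\[
\nn{1/g_s}_{J'}^2\le128\,q/z^2 .
\]
\end{lemma}
\begin{proof}
Let $p=q/2$ and $h=\lfloor3\delta q\rfloor$. Call a vector sparse if it has at most $h$ nonzero entries. We first find a $p\times p$ orthogonal matrix $O$ with
\begin{equation}
|\langle x,Oy\rangle|\le\tfrac14\|x\|\|y\|\qquad\text{for all sparse }x,y .
\label{sparse}
\end{equation}
We may assume $h\ge1$. For Haar distributed $O$ and fixed unit vectors, $|\langle x,Oy\rangle|>1/8$ has probability at most $2e^{-p/128}$. The unit sphere of each coordinate subspace of dimension $h$ has a $1/4$-net with at most $9^h$ points. The norm of a bilinear form is at most twice its maximum modulus on two such nets. So \eqref{sparse} fails with probability at most $(18ep/h)^{2h}e^{-p/128}$. Since $h/p\le6\delta$, this is less than one for a small absolute $\delta$.

For $s\in[p]$ set
\[
\phi_s=\sqrt2\cos((5q+s)x),\qquad \phi_{p+s}=\sum_{l=1}^pO_{sl}\sqrt2\sin((5q+l)x).
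\]
Let $Q$ be the matrix of translation by $\ell/2$. This translation rotates each cosine--sine pair by an angle in $[\pi/2,\pi/2+\pi/20]$. Hence $Q$ is within $\pi/20$ of $\left(\begin{smallmatrix}0&O^T\\-O&0\end{smallmatrix}\right)$ in operator norm. It follows that $|\langle x,Qy\rangle|\le(1/4+\pi/20)\|x\|\|y\|$ for sparse $x,y\in\R^q$.

Let $t_0$ be the left endpoint of $J$, and $t_1$ its midpoint. The entries of $g(t)$ of modulus less than $z/(4\sqrt q)$ form a vector of norm at most $z/4$. If at most $h$ entries remained at both $t_0$ and $t_1$, we would have
\[
z^2=\langle g(t_0),Qg(t_1)\rangle\le\Big(\frac14+\frac\pi{20}+\frac14+\frac14\Big)z^2<z^2 .
\]
So at some $t_*\in\{t_0,t_1\}$ more than $3\delta q$ entries have modulus at least $z/(4\sqrt q)$.

Choose $\Lambda$ with $\Lambda^2\ge1024/\delta$, and let $J'=[t_*,t_*+\ell/\Lambda]$. Since $\|\dot g\|\le4z/\ell$, the numbers $|J'|\int_{J'}\dot g_s^2\,dt$ sum to at most $16z^2/\Lambda^2$. At most $\delta q$ of them exceed $z^2/(64q)$. After discarding these, we keep at least $2\delta q$ of the large entries. Each varies by at most $z/(8\sqrt q)$ on $J'$, so that $|g_s|\ge z/(8\sqrt q)$ there. Both terms of $\nn{1/g_s}_{J'}^2$ are then at most $64q/z^2$.
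\end{proof}

The second ingredient is a short list of words in which each letter stays almost uniformly distributed when the preceding letters are restricted to large sets. It rests on the standard fact that a small random sample approximates the volume of all combinatorial rectangles (see, e.g., \cite{EGLNV}).

\begin{lemma}
\label{lem:words}
Let $m\ge1$, $0<\gamma<1$ and $R=\lceil36\,mq\,\gamma^{-2}\delta^{-2m}\rceil$. There are maps $w_1,\dots,w_m:[R]\to[q]$ with the following property. Let $0\le j<m$, and let
\begin{equation}
K=\{k\in[R]:\ w_1(k)\in B_1,\dots,w_j(k)\in B_j\},\qquad B_l\subset[q],\quad |B_l|\ge\delta q .
\label{rect}
\end{equation}
Then $K\ne\emptyset$, and all but at most $\gamma q$ letters $s\in[q]$ satisfy
\begin{equation}
\frac{|K|}{2q}\le\#\{k\in K:\ w_{j+1}(k)=s\}\le\frac{2|K|}{q}.
\label{balanced}
\end{equation}
\end{lemma}
\begin{proof}
Choose all $w_l(k)$ independently and uniformly, and put $\xi=\gamma\delta^m/6$. There are at most $2^{mq}$ product subsets of $[q]^m$, and $2\cdot2^{mq}e^{-2R\xi^2}<1$. By Hoeffding's inequality, for some choice the fraction of words in every product set is within $\xi$ of its relative volume.

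Let $p=\prod_{l\le j}(|B_l|/q)\ge\delta^m$. Then $|K|/R\ge p-\xi>0$. If a fraction $\beta$ of the letters violates the lower bound in \eqref{balanced}, then $p\beta-\xi\le\beta(p+\xi)/2$. If a fraction $\beta$ violates the upper bound, then $2\beta(p-\xi)\le p\beta+\xi$. In either case $\beta\le3\xi/p\le\gamma/2$.
\end{proof}

Let $1\le m<d$. The parameter $\gamma$ will be fixed in Section \ref{sec:branching}. Define
\[
\phi_s^j=\phi_s\big(\Lambda^{j-1}(x_j+t)\big),\qquad
\chi_k=\sqrt2\cos\big((R+k)(x_{m+1}+t)\big),\qquad
\Theta_k^j=\chi_k\prod_{l=j+1}^m\phi^l_{w_l(k)} .
\]
For $0\le j\le m$ we regard $\Theta_k^j$ as a function of $x_{j+1},\dots,x_d$ and $t$. Our solution of \eqref{adv} is
\begin{equation}
u=\sum_{k=1}^R\lambda_k\Theta_k^0,\qquad \frac1{2\sqrt R}\le\lambda_k\le\frac2{\sqrt R}.
\label{sol}
\end{equation}
The factor $\chi_k$ labels the terms. Each of the variables $x_2,\dots,x_m$ oscillates $\Lambda$ times faster than the preceding one. By rescaling, Lemma \ref{lem:spread} applies to the functions $\phi_s^{j+1}$ on intervals of length $\Lambda^{-j}\ell$.

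\begin{lemma}
\label{lem:bo}
For every ordering of the variables, \eqref{sol} has a recursive bi-orthogonal decomposition with at most $R$ terms. It is simple if the $\lambda_k^2$ are linearly independent over $\mathbb Q$.
\end{lemma}
\begin{proof}
Until the variable $x_{m+1}$ is reached, group the terms at each node by their factor in the next variable. This is a Schmidt decomposition, because the $\chi_k$ are orthonormal. At $x_{m+1}$, if it is not the last variable, group the terms by the product of their later factors. This is again a Schmidt decomposition, and no further branching occurs. In both cases the children correspond to disjoint nonempty sets of labels. The squared singular values are the sums of $\lambda_k^2$ over these sets.
\end{proof}

\subsection{Branching of DO expansions}
\label{sec:branching}

Let $v$ be any DO expansion on an interval $I$ of length $\ell$. For a node $\alpha$ of length $j\le m$ and a label $k\in[R]$, define
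\[
a_{\alpha,k}=\lambda_k^{-1}\langle\Psi_\alpha,\Theta_k^j\rangle,
\qquad
f_{\alpha,k}=\sum_ia_{\alpha i,k}\,\psi_{\alpha i}-a_{\alpha,k}\,\phi^{j+1}_{w_{j+1}(k)}\quad(\text{if }j<m).
\]
The scalar $a_{\alpha,k}(t)$ is the amplitude of the $k$th term in the branch $\alpha$. The defect $f_{\alpha,k}$ vanishes when $v=u$.

We call $\alpha$ \emph{$\eta$-faithful} if there are an interval $J\subset I$ of length $\Lambda^{-j}\ell$, a nonempty set $K$ of the form \eqref{rect}, and scalar functions $\rho_k\in H^1(J)$, such that
\begin{equation}
\sum_{k\in K}\Big(\nn{\rho_ka_{\alpha,k}-1}_J^2+\sum_{\beta\succeq\alpha,\ |\beta|<m}\nn{\rho_kf_{\beta,k}}_J^2\Big)\le\eta|K| .
\label{faithful}
\end{equation}
Here $\beta\succeq\alpha$ means that $\beta$ is $\alpha$ or a descendant of it. In words, on a short time interval and after reweighting, the branch carries nearly all the terms with labels in $K$.

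\begin{lemma}
\label{lem:step}
There are absolute constants $c_0\in(0,\delta]$ and $C_0\ge1$ with the following property. If $|\alpha|<m$ and $\alpha$ is $\eta$-faithful with $\gamma\le\eta\le c_0$, then at least $q/2$ children of $\alpha$ are $C_0\eta$-faithful.
\end{lemma}
\begin{proof}
In this proof $C$ denotes absolute constants. Let $j=|\alpha|$, $U=U_\alpha$ and $w=w_{j+1}$, and let $t_0$ be the left endpoint of $J$. Let $\Phi(t)$ have columns $\phi_s^{j+1}$, $s\in[q]$. Then $\dot\Phi=\Phi A$ for a constant skew-symmetric matrix $A$ of operator norm at most $4/|J|$. In particular $\nn{\phi_s^{j+1}}_J^2\le17$.

\emph{Step 1: one representative for each letter.} For $k\in K$ let $y_k=(\rho_ka_{\alpha i,k})_i\in\R^{r_\alpha}$. By the definition of $f_{\alpha,k}$,
\[
Uy_k=\phi^{j+1}_{w(k)}+h_k,\qquad h_k=(\rho_ka_{\alpha,k}-1)\phi^{j+1}_{w(k)}+\rho_kf_{\alpha,k}.
\]
By \eqref{norms} and \eqref{faithful}, $\sum_{k\in K}\nn{h_k}_J^2\le C\eta|K|$. Call a letter \emph{balanced} if it satisfies \eqref{balanced}. For balanced $s$, let $k(s)$ minimize $\nn{h_k}_J$ among the $k\in K$ with $w(k)=s$, and set $Y_s=y_{k(s)}$ and $H_s=h_{k(s)}$. For the other letters set $Y_s=0$ and $H_s=-\phi_s^{j+1}$. The matrices with these columns satisfy
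\begin{equation}
UY=\Phi+H,\qquad \nn{H}_J^2\le\frac{2q}{|K|}\sum_{k\in K}\nn{h_k}_J^2+17\gamma q\le C\eta q .
\label{UY}
\end{equation}

\emph{Step 2: the amplitudes evolve as if the modes were frozen.} By Lemma \ref{lem:bessel}, $Y=U^T(\Phi+H)$ and
\[
\dot Y=U^T(\Phi A+\dot H)=YA+U^T(\dot H-HA).
\]
The matrix $Y^0(t)=U(t_0)^T\Phi(t)$ satisfies $\dot Y^0=Y^0A$. Therefore $Z=Y-Y^0$ solves
\[
\dot Z=ZA+U^T(\dot H-HA),\qquad Z(t_0)=U(t_0)^TH(t_0).
\]
Since $A$ is skew-symmetric,
\[
\sup_J\|Z\|\le\|H(t_0)\|+\int_J\|\dot H-HA\|\,dt\le C\nn{H}_J .
\]
The differential equation then bounds $\dot Z$, and we obtain $\nn{Z}_J^2\le C\eta q$.

Let $K_0$ be the set of $k\in K$ for which $w(k)$ is balanced. For $k\in K_0$ and $s=w(k)$ we have $U(y_k-Y_s)=h_k-h_{k(s)}$. Lemma \ref{lem:bessel} gives $\nn{y_k-Y_s}_J\le2\nn{h_k}_J$. Using the upper bound in \eqref{balanced}, we conclude that
\begin{equation}
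\sum_{k\in K_0}\nn{y_k-Y^0_{w(k)}}_J^2\le8\sum_{k\in K}\nn{h_k}_J^2+\frac{4|K|}q\nn{Z}_J^2\le C\eta|K| .
\label{frozen}
\end{equation}

\emph{Step 3: selection of the children.} The entries of $Y^0$ are $g_{i,s}(t)=\langle\psi_{\alpha i}(t_0),\phi_s^{j+1}(t)\rangle$. The numbers $z_i^2=\sum_sg_{i,s}(t)^2$ are independent of $t$ and at most one. By \eqref{UY}, $(\Id-UU^T)\Phi=-(\Id-UU^T)H$. Hence, for $c_0$ small enough,
\[
\sum_iz_i^2=\|U(t_0)^T\Phi(t_0)\|^2\ge q-\|H(t_0)\|^2\ge\tfrac34q .
\]
Define
\[
\mathcal E_i=\sum_{k\in K_0}\Big(\nn{\rho_ka_{\alpha i,k}-g_{i,w(k)}}_J^2+\sum_{\beta\succeq\alpha i,\ |\beta|<m}\nn{\rho_kf_{\beta,k}}_J^2\Big).
\]
The subtrees of distinct children are disjoint. So \eqref{faithful} and \eqref{frozen} give $\sum_i\mathcal E_i\le C'\eta|K|$ with an absolute constant $C'$. Select the children for which
\begin{equation}
z_i>0\qquad\text{and}\qquad\mathcal E_i\le4C'\eta|K|\,z_i^2/q .
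\label{select}
\end{equation}
The others contribute at most $q/4$ to $\sum_iz_i^2$. As $z_i\le1$, at least $q/2$ children are selected.

\emph{Step 4: reweighting.} Fix a selected child $\alpha i$, and apply Lemma \ref{lem:spread} to $\psi_{\alpha i}(t_0)$. We obtain an interval $J'\subset J$ of length $|J|/\Lambda$ and at least $2\delta q$ letters $s$ with $\nn{1/g_{i,s}}_{J'}^2\le128q/z_i^2$. Let $B_{j+1}$ consist of the balanced ones among them. Then $|B_{j+1}|\ge\delta q$, because $\gamma\le\delta$. The set
\[
K'=\{k\in K:\ w(k)\in B_{j+1}\}\subset K_0
\]
is of the form \eqref{rect} with $j+1$ in place of $j$, and $|K'|\ge\delta|K|/2$ by \eqref{balanced}. Put $\rho_k'=\rho_k/g_{i,w(k)}$ for $k\in K'$. By \eqref{norms} and \eqref{select}, the left side of \eqref{faithful} for $\alpha i$, $J'$, $K'$ and $\rho'$ is at most
\[
8\cdot\frac{128q}{z_i^2}\cdot\Lambda\,\mathcal E_i\le4096\,\Lambda C'\eta|K|\le C_0\eta|K'| . \qedhere
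\]
\end{proof}

The constants of Lemma \ref{lem:step} do not depend on $\gamma$, so we may now fix $\gamma=c_0C_0^{-m}$. Put
\[
L_u=2R+\frac{11q}2\sum_{j=1}^m\Lambda^{j-1}.
\]
This number bounds the sum, over all variables, of the largest frequencies in \eqref{sol}.

\begin{proposition}
\label{prop:kinematic}
There is an absolute constant $C_1\ge2$ such that $q\le R\le L_u\le C_1^mq$, and such that the following holds. Every DO expansion $v$ on an interval $I$ of length $\ell$ with $\nn{v-u}_I\le C_1^{-m}$ has at least $(q/2)^m$ terms.
\end{proposition}
\begin{proof}
The definitions give $q\le R\le L_u\le C_2^mq$ with an absolute constant $C_2$. It suffices to show that the root is $\gamma$-faithful. Indeed, $m$ applications of Lemma \ref{lem:step} then produce at least $(q/2)^m$ nodes of length $m$, and the subtree of each contains a leaf.

Take $J=I$, $K=[R]$ and $\rho_k=1$, and let $e=v-u$. For $0\le j<m$ define the time-dependent operators
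\[
T_{j,k}f=\langle f,\Theta_k^{j+1}\rangle-\langle f,\Theta_k^j\rangle\otimes\phi^{j+1}_{w_{j+1}(k)} .
\]
Orthonormality of the $\chi_k$ gives $T_{j,k}u=0$ and $\langle u,\Theta_k^0\rangle=\lambda_k$. Therefore
\[
a_{\emptyset,k}-1=\lambda_k^{-1}\langle e,\Theta_k^0\rangle,\qquad
\sum_{|\beta|=j}\psi_{\le\beta}\otimes f_{\beta,k}=\lambda_k^{-1}T_{j,k}e .
\]
Repeated use of Lemma \ref{lem:bessel} yields $\sum_{|\beta|=j}\nn{f_{\beta,k}}_I^2\le4R\nn{T_{j,k}e}_I^2$.

The operators $T_{j,k}$ and $\langle\cdot,\Theta_k^0\rangle$ have norm at most $2$, and their time derivatives have norm at most $3L_u$. They depend on $e$ only through $\Pi_ke$, where $\Pi_k$ projects onto the frequencies $\pm(R+k)$ in $x_{m+1}$. These projections are mutually orthogonal and independent of time. So the left side of \eqref{faithful} is at most
\[
4R(m+1)(2+3L_u\ell)^2\sum_k\nn{\Pi_ke}_I^2\le4R(m+1)(2+3C_2^m)^2\,\nn{e}_I^2 .
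\]
This is at most $\gamma R$ if $C_1\ge C_2$ is large enough.
\end{proof}

\subsection{Lower bounds for the DO-TT propagator}

Proposition \ref{prop:kinematic} uses only the DO condition, and so it applies to any method that enforces this condition. For DO-TT, Lemma \ref{lem:velocity} removes the assumption on the time derivative.

\begin{theorem}
\label{thm:lower}
There is an absolute constant $C_*\ge2$ with the following property. Let $1\le m<d$ and $n\ge C_*^m$. There is a solution $u$ of \eqref{adv} in $V_n^{\otimes d}$, of norm one, such that:
\begin{itemize}
\item[(i)] $u$ has a simple recursive bi-orthogonal decomposition with at most $n$ terms, which BO-TT propagates exactly;
\item[(ii)] every DO-TT solution $v$, with any $\kappa\ge0$ and any initial modes, that satisfies
\begin{equation}
\|u-v\|+n^{-1}\|G(u-v)\|\le C_*^{-m}
\label{accuracy}
\end{equation}
on a time interval of length $C_*^m/n$ has at least $(n/C_*^m)^m$ terms.
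\end{itemize}
If the modes of $v$ lie in $V_n$, then \eqref{accuracy} follows from $\|u-v\|\le C_*^{-m}/(d+1)$.
\end{theorem}
\begin{proof}
Let $C_*\ge4C_1$ and $q=2\lfloor n/(2C_1^m)\rfloor$. Then $q\ge n/(2C_1^m)$, $R\le L_u\le n$ and $\ell\le2C_1^m/n$. Choose $R$ numbers in $[1,2]$ with rationally independent squares, and normalize them to obtain weights with $\sum_k\lambda_k^2=1$. Define $u$ by \eqref{sol}. Part (i) follows from Lemma \ref{lem:bo}.

For (ii), take a subinterval $I$ of length $\ell$. Lemma \ref{lem:velocity} with $L=n$ gives
\[
\nn{v-u}_I^2\le5C_*^{-m}(1+2C_1^m)^2 .
\]
For large $C_*$ this is at most $C_1^{-2m}$. By Proposition \ref{prop:kinematic}, $v$ has at least $(q/2)^m\ge(n/C_*^m)^m$ terms. The last assertion holds because $G$ has operator norm $dn$ on $V_n^{\otimes d}$.
\end{proof}

\paragraph{Remark} The theorem also limits adaptive algorithms such as those of \cite[Section 4.1]{DV}. Suppose that a computation on $[0,1]$ satisfies \eqref{accuracy}, and that it is interrupted fewer than $\lfloor n/C_*^m\rfloor$ times to add, remove or recompute modes in an arbitrary way. Then one uninterrupted piece has length at least $C_*^m/n$, and the lower bound holds on that piece.

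\medskip
Superposing the solutions \eqref{sol} gives a loss in the convergence rate for a single function, which no reordering of the variables can avoid.

\begin{theorem}
\label{thm:rate}
Let $d\ge4$ and $r>1$. There are $u_0\in H^2(\T^d)$ and $c,C>0$ such that the solution $u$ of \eqref{adv} has the following properties, for every ordering of the variables and all large $N$.
\begin{itemize}
\item[(i)] BO-TT, started from a suitable truncation of $u_0$ with at most $N$ terms, has $H^1$ error at most $CN^{-r}$ at all times.
\item[(ii)] Every DO-TT solution $v$ on $[0,1]$ with at most $N$ terms satisfies
\[
\sup_{0\le t\le1}\|u-v\|_{H^1}\ge cN^{-2r/(d-1)} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Constants may depend on $d$ and $r$. Let $m=d-1$, fix an integer $b>C_1^m$, and put $q_l=2b^l$. Let $\pi_1,\pi_2,\dots$ run periodically through all orderings. Let $u^l$ be the solution \eqref{sol} with $q=q_l$ and with the variables taken in the order $\pi_l$. In every variable its frequencies lie in $[q_l,q_{l+1})$. Set
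\[
u=\sum_{l\ge1}q_l^{-r-1}u^l,
\]
with the weights chosen so that the squares of all coefficients are rationally independent. The series converges in $H^2$.

Different blocks are orthogonal in each variable, so they separate at the root. By the proof of Lemma \ref{lem:bo}, the sum of the first $l$ blocks has a simple decomposition with $O(q_l)$ terms. Its $H^1$ error is $O(q_l^{-r})$. This proves (i).

For (ii), let $e=v-u$ and $E=\sup_t\|e\|_{H^1}$. We may assume $E\le1$. Lemma \ref{lem:velocity} gives $\int_0^1\|\dot e\|^2dt\le CE$. Let $l$ be the first index for which $\pi_l$ is the ordering used by $v$ and $(q_l/2)^m>N$. Then $q=q_l\le CN^{1/m}$. The interval $[0,1]$ contains $q$ disjoint intervals of length $\pi/(5q)$, and one of them satisfies
\[
\nn{e}_I^2\le E^2+CEq^{-2}.
\]
Project the leaf modes of $v$ onto the frequencies in $[q_l,q_{l+1})$, and multiply them by $q^{r+1}$. The result is a DO expansion $\tilde v$ with the same tree, and $\nn{\tilde v-u^l}_I\le q^{r+1}\nn{e}_I$. It has fewer than $(q/2)^m$ terms, so Proposition \ref{prop:kinematic} forces
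\[
q^{2r+2}(E^2+CEq^{-2})>C_1^{-2m}.
\]
Since $r+1\le2r$, this implies $E\ge cq^{-2r}$, and (ii) follows.
\end{proof}

\subsection{An example: highly oscillatory initial modes}

For modes of unrestricted degree, the derivative term in \eqref{accuracy} cannot be dropped. The reason is the corrugation device that is used to approximate arbitrary curves by Legendrian ones \cite{EM}.

\begin{proposition}
\label{prop:corrugation}
Let $u_0$ have a tree expansion whose modes are trigonometric polynomials, and let $0\le s<1/2$ and $\varepsilon>0$. There is a DO-TT solution $v$ of \eqref{adv}, with the same tree and $\kappa=0$, such that $\|u-v\|_{H^s}\le\varepsilon$ for all $t$.
\end{proposition}
\begin{proof}
Consider the modes $\psi_1,\dots,\psi_r$ of the children of a node, and put $b_{ik}=\langle\psi_i,\psi_k'\rangle$. For each pair $i<k$ choose its own integer $\omega$, larger than the degrees of these modes. Add $\sqrt{2/\omega}\cos\omega x$ to $\psi_i$, and add $-b_{ik}\sqrt{2/\omega}\sin\omega x$ to $\psi_k$. The skew-symmetric form $\langle f,g'\rangle$ vanishes on the span of the new functions. Orthonormalize them with the inverse square root of their Gram matrix. As the frequencies tend to infinity, the resulting modes converge to the original ones in $H^s(\T)$.

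Do this at every node, and translate all modes by $t$. We obtain a DO expansion that solves \eqref{adv}, and hence a DO-TT solution by Lemma \ref{lem:basic}(iii). Its distance from $u$ in $H^s(\T^d)$ is independent of $t$ and tends to zero.
\end{proof}

\section{Upper bounds for nonlinear evolution equations}
\label{sec:upper}

Theorem \ref{thm:lower} uses only $O(\log n)$ levels of the tree. We now show that this restriction is necessary. We construct time-independent modes such that nearly all of the solution lies on paths that rarely leave the first child. There are few such paths. The same count is used for decision trees of small rank \cite{EH}, and adaptive bases with few unexpected outcomes appear in quantum state tomography \cite{LTT}.

\subsection{Selection of the initial modes}

\begin{lemma}
\label{lem:pivot}
Let $\theta=1+10^{-6}$, and let $a$ be a random unit vector with finitely many values in a Euclidean space of dimension $\nu\ge2$. There is an orthonormal basis $e_1,\dots,e_\nu$ such that
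\[
\big(\E|\langle a,e_1\rangle|\big)^2+\theta\sum_{i\ge2}\big(\E|\langle a,e_i\rangle|\big)^2\le1 .
\]
\end{lemma}
\begin{proof}
Write the left side as $X_1+\theta X_2$. We choose the basis at random. If $(e_i)$ is a Haar distributed orthonormal basis of a subspace containing $f$ and $g$, then
\begin{equation}
\E\sum_i|\langle f,e_i\rangle\langle g,e_i\rangle|\le\tfrac23\|f\|\|g\|+\tfrac13|\langle f,g\rangle| .
\label{haar}
\end{equation}
Indeed, the left side equals $\E|\langle f,\zeta\rangle\langle g,\zeta\rangle|$ for a standard Gaussian vector $\zeta$. For unit vectors with inner product $\rho$ this is $\E|\frac{1+\rho}2\zeta_1^2-\frac{1-\rho}2\zeta_2^2|$, with independent standard Gaussians $\zeta_1,\zeta_2$. That function of $\rho$ is convex, equals $2/\pi<2/3$ at $0$, and equals $1$ at $\pm1$.

Let $b,c$ be independent copies of $a$. The function
\[
s(a,b)=\sqrt{1-\langle a,b\rangle^2}=\|aa^T-bb^T\|/\sqrt2
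\]
satisfies the triangle inequality, and $|\langle a,b\rangle|\le1-s(a,b)^2/2$. Put $D=\E s(a,b)^2$. If $D\ge1/24576$, take a Haar basis of the whole space. Then \eqref{haar} gives $\E(X_1+X_2)\le1-D/6\le1/\theta$, and we are done.

Otherwise take $e_1=c$, and complete it with a Haar basis of $c^\perp$. Jensen's inequality gives $\E X_2\le D$. Put $x=\langle a,c\rangle$, $y=\langle b,c\rangle$ and $z=\langle a,b\rangle$. Applying \eqref{haar} in $c^\perp$, we find $\E(X_1+X_2)\le\E\,\Gamma(a,b;c)$, where
\[
\Gamma(a,b;c)=\tfrac23\big[\,|xy|+s(a,c)s(b,c)\big]+\tfrac13\big[\,|xy|+|z-xy|\,\big].
\]
The first bracket is at most $1-\frac12(s(a,c)-s(b,c))^2$, and the second is at most the first. Let $\Delta\ge0$ be the sum of $1-\Gamma$ over the three cyclic permutations of $(a,b,c)$. Let $s_1\le s_2\le s_3$ be the three distances. We claim that
\begin{equation}
\Delta\ge\tfrac1{18}(s_1^2+s_2^2+s_3^2)\qquad\text{whenever }s_1\le\tfrac14 .
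\label{triple}
\end{equation}
Both sides are invariant under sign changes of the vectors.

If $xyz\ge0$, we may assume $x,y,z\ge0$. When $z$ is one of the two largest of these, $z\ge xy$, and the second bracket equals $z\le1-s(a,b)^2/2$. Hence $\Delta\ge(s_1^2+s_2^2)/6$. Together with $s_3\le s_1+s_2$, this gives \eqref{triple}.

If $xyz<0$, we may assume $x,y,z<0$. Then $\|a+b+c\|^2\ge0$ shows that one of them has modulus at most $1/2$, so $s_3\ge\sqrt3/2$. The first brackets now give
\[
\Delta\ge\tfrac13\sum_{i<k}(s_i-s_k)^2\ge\tfrac12(s_3-s_1)^2\ge\tfrac16,
\]
and \eqref{triple} follows again.

Some fixed unit vector $o$ satisfies $\E s(a,o)^2\le D$. If $s_1>1/4$, then two of $a,b,c$ are at distance more than $1/8$ from $o$. This has probability at most $3(64D)^2$. The right side of \eqref{triple} never exceeds $1/6$, so
\[
\E\Delta\ge D/6-2048D^2\ge D/12 .
\]
Therefore $\E(X_1+\theta X_2)\le1-D/36+(\theta-1)D\le1$.
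\end{proof}

\begin{theorem}
\label{thm:upper}
Let $V\subset L^2(\T)$ have finite dimension $\nu\ge2$. Let $G:V^{\otimes d}\to V^{\otimes d}$ have Lipschitz constant $L\ge1$ and satisfy $\langle G(f)-G(g),f-g\rangle\le\mu\|f-g\|^2$ with $\mu\ge0$. Let $\dot u=G(u)$ on $[0,1]$, with $\|u\|\le1$ and $\|\dot u\|\le L$. Suppose that each $u(t)$ is within $\eta\in(0,1]$ of a tree expansion with modes in $V$ and at most $R$ terms.

Then there is an initial expansion with modes in $V$ and at most $(d\nu)^{C\log(2RL/\eta)}$ terms, with $C$ absolute, such that for every $\kappa>0$ the DO-TT solution exists on $[0,1]$ and satisfies
\[
\|u-v\|\le25\,e^\mu L\sqrt\eta .
\]
\end{theorem}
\begin{proof}
Choose a grid in $[0,1]$, containing the endpoints, with spacing at most $\eta/L$ and at most $3L/\eta$ points. List the products $\psi_{\le\alpha}$ over all leaves of the approximating expansions at these times. This gives $M\le3RL/\eta$ vectors $p_l=p_{l,1}\otimes\cdots\otimes p_{l,d-1}$ with unit factors.

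We first build a full tree, in which the modes of the children of each node form an orthonormal basis of $V$. For a node of length $j$ put
\[
\omega_{\alpha,l}=|\langle p_{l,1}\otimes\cdots\otimes p_{l,j},\psi_{\le\alpha}\rangle|,\qquad Y_\alpha=\Big(\sum_l\omega_{\alpha,l}\Big)^2,
\]
with $\omega_{\emptyset,l}=1$. Choose the modes of its children by Lemma \ref{lem:pivot}, applied to the vectors $p_{l,j+1}$ with probabilities proportional to $\omega_{\alpha,l}$. If $Y_\alpha=0$, choose any basis. In both cases $Y_{\alpha1}+\theta\sum_{i\ge2}Y_{\alpha i}\le Y_\alpha$. Let $h(\alpha)$ be the number of entries of $\alpha$ different from $1$. By induction on the level,
\[
\sum_{|\alpha|=d-1}\theta^{h(\alpha)}Y_\alpha\le M^2 .
\]
Let $h_0=\lceil2\log(M/\eta)/\log\theta\rceil$. Let $P$ be the orthogonal projection, in the first $d-1$ variables, onto the span of the leaf products $\psi_{\le\alpha}$ with $h(\alpha)<h_0$. Then
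\[
\sum_l\|(\Id-P)p_l\|^2\le\sum_{|\alpha|=d-1,\ h(\alpha)\ge h_0}Y_\alpha\le\eta^2 .
\]
Each sampled expansion has orthogonal terms and norm at most $2$. By the Cauchy--Schwarz inequality, its image under $\Id-P$ has norm at most $2\eta$. Hence $\|(\Id-P)u\|\le4\eta$ on $[0,1]$. The function $\dot u$ has Lipschitz constant $L^2$. A one-sided difference quotient with step $\tau=\sqrt\eta/(2L)$ therefore gives
\[
\|(\Id-P)\dot u\|\le8\eta/\tau+L^2\tau/2\le17L\sqrt\eta .
\]

Next we prune the tree, keeping only the first child at every node with $h(\alpha)=h_0$. The number of remaining leaves is
\[
\sum_{i\le h_0}\binom{d-1}{i}(\nu-1)^i\le(d\nu)^{h_0},
\]
which is within the stated bound. Choose the leaf modes so that $v(0)=Pu(0)$. For $\kappa>0$, \eqref{dott} is a locally Lipschitz system of ordinary differential equations on the manifold of expansions with modes in $V$. Its solutions satisfy the DO condition. At non-leaf nodes with $h(\alpha)<h_0$ we have $U_\alpha U_\alpha^T=\Id$ on $V$, and so $\dot U_\alpha=0$. Thus the products that define $P$ belong to the expansion at all times.

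It follows from Lemma \ref{lem:basic}(ii) that $\dot v-G(v)$ is orthogonal to $w=v-Pu$. Consequently
\begin{align*}
\frac12\frac d{dt}\|w\|^2&=\langle G(v)-G(Pu),w\rangle+\langle G(Pu)-G(u),w\rangle+\langle(\Id-P)\dot u,w\rangle\\
&\le\mu\|w\|^2+21L\sqrt\eta\,\|w\| .
\end{align*}
Gronwall's inequality gives $\|w\|\le21e^\mu L\sqrt\eta$, and the error bound follows. The modes stay bounded, so the solution exists on all of $[0,1]$.
\end{proof}

\subsection{Worst-case number of terms for advection}

We can now make the quantity in Section \ref{sec:intro} precise. Consider all $u_0\in V_n^{\otimes d}$ of norm one that have a recursive bi-orthogonal decomposition with at most $n$ terms. Then $\mathcal N(d,n,\varepsilon)$ is the least $N$ such that each of them admits a DO-TT solution of \eqref{adv} on $[0,1]$, for some $\kappa\ge0$, with modes in $V_n$, at most $N$ terms, and $\sup_t\|u-v\|\le\varepsilon$.

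\begin{theorem}
\label{thm:main}
\begin{itemize}
\item[(i)] If $d\ge2$, $n\ge1$ and $0<\varepsilon\le C_*^{1-d}/(d+1)$, then
\[
\big(n/C_*^{d-1}\big)^{d-1}\le\mathcal N(d,n,\varepsilon)\le(2n+1)^{d-1}.
\]
\item[(ii)] There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $2\le d\le n$,
\[
n^{c\min\{d,\log n\}}\le\mathcal N(d,n,n^{-2})\le n^{C\min\{d,\log n\}} .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Expand $u$ in a fixed orthonormal basis of $V_n$ in each of the first $d-1$ variables. By Lemma \ref{lem:basic}(iii), this is a DO-TT solution with $(2n+1)^{d-1}$ terms and no error. The lower bound in (i) is trivial if $n<C_*^{d-1}$. Otherwise it is Theorem \ref{thm:lower} with $m=d-1$.

For the lower bound in (ii), take $m=\min\{d-1,\lfloor\log n/(2\log C_*)\rfloor\}$. For large $n$ we have $m\ge1$, $C_*^m\le\sqrt n$ and $(d+1)n^{-2}\le C_*^{-m}$. Theorem \ref{thm:lower} then gives $\mathcal N\ge n^{m/2}$.

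For the upper bound, apply Theorem \ref{thm:upper} with $\nu=2n+1$, $L=dn$, $\mu=0$, $R=n$ and $\eta=(25dn^3)^{-2}$. This gives $\mathcal N\le n^{C\log n}$, which we combine with $\mathcal N\le(2n+1)^{d-1}$.
\end{proof}

\section{Summary}
\label{sec:summary}

We have shown that dynamic orthogonality restricts the trajectories that a recursive tensor expansion can follow, and we have measured the cost of this restriction. For constant advection with modes of degree at most $n$, a solution that BO-TT transports exactly with at most $n$ terms can force DO-TT to use a fixed fraction of the uncompressed expansion. The fraction and the required accuracy depend only on the dimension. At accuracy $n^{-2}$ and for $d\le n$, the worst-case cost is $n^{\Theta(\min\{d,\log n\})}$ when regularization and optimal initial modes are allowed. Better worst-case bounds in this setting therefore require frequent recompression, a different side condition, or a format in which the branches share their modes.

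Three questions remain open. The accuracy in Theorem \ref{thm:main}(i) decreases exponentially with $d$, and we do not know whether a fixed accuracy suffices. For modes of unrestricted degree, we have not settled the norms $H^s$ with $1/2\le s<1$. Finally, the initial modes in Theorem \ref{thm:upper} depend on the whole trajectory, and it is not clear whether they can be computed efficiently from the equation and the initial condition alone.

\begin{thebibliography}{99}

\bibitem{ACPV} M. Aza\"iez, T. Chac\'on Rebollo, E. Perracchione, and J. M. Vega. Recursive POD expansion for the advection-diffusion-reaction equation. \emph{Commun. Comput. Phys.}, 24, 2018. doi:10.4208/cicp.OA-2017-0257.

\bibitem{BLW} K. Batselier, H. Liu, and N. Wong. A constructive algorithm for decomposing a tensor into a finite sum of orthonormal rank-1 terms. \emph{SIAM J. Matrix Anal. Appl.}, 36:1315--1337, 2015.

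\bibitem{CHZ} M. Cheng, T. Y. Hou, and Z. Zhang. A dynamically bi-orthogonal method for time-dependent stochastic partial differential equations I: derivation and algorithms. \emph{J. Comput. Phys.}, 242:843--868, 2013.

\bibitem{CSK} M. Choi, T. P. Sapsis, and G. E. Karniadakis. On the equivalence of dynamically orthogonal and bi-orthogonal methods: theory and numerical simulations. \emph{J. Comput. Phys.}, 270:1--20, 2014.

\bibitem{DV} A. Dektor and D. Venturi. Dynamically orthogonal tensor methods for high-dimensional nonlinear PDEs. \emph{J. Comput. Phys.}, 404:109125, 2020. arXiv:1907.05924.

\bibitem{DV2} A. Dektor and D. Venturi. Dynamic tensor approximation of high-dimensional nonlinear PDEs. \emph{J. Comput. Phys.}, 437:110295, 2021. arXiv:2007.09538.

\bibitem{EH} A. Ehrenfeucht and D. Haussler. Learning decision trees from random examples. \emph{Inform. and Comput.}, 82:231--246, 1989.

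\bibitem{EM} Y. Eliashberg and N. Mishachev. \emph{Introduction to the $h$-Principle}. American Mathematical Society, 2002.

\bibitem{EGLNV} G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veli\v{c}kovi\'c. Efficient approximation of product distributions. \emph{Random Structures Algorithms}, 13:1--16, 1998.

\bibitem{HM} D. J. Haxton and C. W. McCurdy. Two methods for restricted configuration spaces within the multiconfiguration time-dependent Hartree--Fock method. \emph{Phys. Rev. A}, 91:012509, 2015.

\bibitem{Kashin} B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Math. USSR-Izv.}, 11:317--333, 1977.

\bibitem{KL} O. Koch and C. Lubich. Dynamical low-rank approximation. \emph{SIAM J. Matrix Anal. Appl.}, 29:434--454, 2007.

\bibitem{LOV} C. Lubich, I. V. Oseledets, and B. Vandereycken. Time integration of tensor trains. \emph{SIAM J. Numer. Anal.}, 53:917--941, 2015.

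\bibitem{LRSV} C. Lubich, T. Rohwedder, R. Schneider, and B. Vandereycken. Dynamical approximation by hierarchical Tucker and tensor-train tensors. \emph{SIAM J. Matrix Anal. Appl.}, 34:470--494, 2013.

\bibitem{LTT} J. Lumbreras, M. Terekhov, and M. Tomamichel. Learning pure quantum states (almost) without regret. arXiv:2406.18370, 2024.

\bibitem{SL} T. P. Sapsis and P. F. J. Lermusiaux. Dynamically orthogonal field equations for continuous stochastic dynamical systems. \emph{Physica D}, 238:2347--2360, 2009.

\bibitem{Vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WM} T. Weike and U. Manthe. The multi-configurational time-dependent Hartree approach in optimized second quantization: imaginary time propagation and particle number conservation. \emph{J. Chem. Phys.}, 152:034101, 2020. arXiv:1912.00954.

\end{thebibliography}

\end{document}
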